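# The HOM Problem for Multiplicity Tree Automata is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOM problem asks whether the image of a regular tree language under a tree homomorphism is again regular. We study this problem for multiplicity tree automata, where weights lie in a field and the contributions of different preimages can cancel. Decidability was previously known for tetris-free homomorphisms, which cannot produce a tree in two essentially different ways.

We prove decidability for all nondeleting and nonerasing homomorphisms, over every computable field and over the integers. We also show that it is decidable whether two homomorphic images are equal, and whether an image has finite support. These results follow from a computable normal form, in which copying is confined to *primitive* patterns whose contributions cannot cancel.

## 1 Introduction

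A tree homomorphism replaces each symbol of a tree by a fixed pattern. A pattern may use a variable several times, so a homomorphism can copy subtrees, and the image of a regular tree language need not be regular. Deciding whether it is regular is the *HOM problem*. After remaining open for decades, this problem was shown decidable by Godoy and Giménez (2013) and EXPTIME-complete by Creus et al. (2016).

In the weighted version, one is given a weighted tree automaton $A$ and a homomorphism $h$. The question is whether the series

$$h(\|A\|)(t)=\sum_{h(s)=t}\|A\|(s)$$

is recognised by a weighted tree automaton. As usual for this problem, all homomorphisms are taken to be nondeleting and nonerasing, which makes the sum finite.

Maletti and Nász (2024) represented such images by weighted automata with equality constraints. Maletti, Nász and Paul (2024) solved the problem in polynomial time over the nonnegative integers. Nász (2023) treated zero-sum free semirings under restrictions on both the automaton and the homomorphism. Cancellation is impossible in these settings.

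Over fields, Nász (2024) proved decidability when $h$ is *tetris-free*. This means that two trees with the same image have the same shape, and that $h$ assigns the same pattern to corresponding nodes. To the best of our knowledge the unrestricted problem over fields has remained open. Its difficulty is that a tree can be assembled from different patterns in several overlapping ways. Copies of arbitrarily large subtrees can then cancel one another (see Example 3).

Our main result removes the restriction. A field is *computable* if its elements can be enumerated and its operations and equality test are effective.

**Theorem 1** *For multiplicity tree automata over a computable field, and nondeleting nonerasing homomorphisms, the following are decidable:*

1. *whether $h(\|A\|)$ is recognisable, in which case an automaton for it can be computed;*
2. *whether $h_1(\|A_1\|)=h_2(\|A_2\|)$;*
3. *whether $h(\|A\|)$ has finite support.*

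Part 2 shows in particular that, given regular languages $L_1,L_2$, one can decide whether every tree has as many $h_1$-preimages in $L_1$ as it has $h_2$-preimages in $L_2$.

Two steps of our proof have counterparts in the learning algorithm of Marusic and Worrell (2015), which runs multiplicity tree automata on DAG representations of trees. That algorithm parses a DAG bottom-up and adds at most one basis element for each shared subtree. Its correctness proof uses multilinearity to exchange subtrees for basis trees, one at a time.

We use analogues of both steps. In Section 3 we regard all copies of a variable as one node of a DAG, so that the weight of a parse is linear in that node. Exchanging nodes for basis trees removes accidental sharing, and produces a tree with only one parse of nonzero weight. This gives a linear independence theorem. In Section 4 we apply bottom-up parsing to series in place of trees, and obtain an effective normal form. Section 5 deduces Theorem 1, and Section 6 gives lower bounds.

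Small bases of subtrees go back to Seidl (1990). Replacing a copied variable of finite range by its possible values is the linearisation step of Godoy and Giménez (2013).

## 2 Preliminaries

Throughout, $\mathbb F$ is a field, $[n]=\{1,\dots,n\}$, and $\otimes$ denotes the Kronecker product.

### 2.1 Trees and Tree Series

Let $\Delta$ be a finite ranked alphabet, $\Delta_k$ its set of $k$-ary symbols, and $T_\Delta$ the set of trees over $\Delta$. A *position* $u$ in a tree $t$ is the word describing the path from the root to a node. Its *depth* is $|u|$, and $t|_u$ is the subtree rooted there. The *height* of $t$ is the largest depth of a position. We write

$$\mathrm{Sub}_e(t)=\{t|_u:|u|\le e\}.$$

This is a set of trees, so equal subtrees are counted once, as in a DAG.

A *series* is a function $T_\Delta\to\mathbb F$. A series with finite support is a *polynomial*. We identify each tree with its characteristic series, and write $f\equiv g$ if $f-g$ is a polynomial. A family of series is *free* if no nontrivial finite linear combination of its members is a polynomial.

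### 2.2 Patterns

A *pattern* is a tree over $\Delta$ whose leaves may also be variables $x_1,x_2,\dots$. Its *arity* is the number of distinct variables in it, and its *slots* are the positions of its variables. It is *ground* if it has arity $0$, and *proper* if it is not a single variable.

For a pattern $P$ of arity $k$, we write $P[t_1,\dots,t_k]$ for the result of substituting $t_1,\dots,t_k$ for its variables. An equation $t=P[t_1,\dots,t_k]$ is a *parse* of $t$, with *arguments* $t_i$. The arguments are determined by $t$ and $P$.

For series $g_1,\dots,g_k$ we define the series $P[g_1,\dots,g_k]$ by

$$P[g_1,\dots,g_k](t)=\begin{cases}g_1(t_1)\cdots g_k(t_k)&\text{if }t=P[t_1,\dots,t_k],\\0&\text{if there is no such parse.}\end{cases}$$

Each argument contributes one factor, however often it is copied, so this operation is multilinear. If $Q_1,\dots,Q_k$ have pairwise disjoint sets of variables and $\mathbf g$ assigns a series to each of these variables, then

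$$\big(P[Q_1,\dots,Q_k]\big)[\mathbf g]=P\big[Q_1[\mathbf g],\dots,Q_k[\mathbf g]\big].\tag{1}$$

In particular, an argument that is a single tree can be absorbed into the pattern, which lowers the arity. Together with multilinearity, this gives the following *expansion rule*. If $g_i\equiv g_i'$ for all $i$, then $P[g_1,\dots,g_k]-P[g_1',\dots,g_k']$ is a linear combination of terms $P'[\cdots]$ whose arguments are among the $g_i'$. Each $P'$ is obtained from $P$ by substituting trees for one or more variables.

### 2.3 Multiplicity Tree Automata

A *multiplicity tree automaton* (MTA), introduced by Berstel and Reutenauer (1982), is a tuple $A=(n,\Delta,\mu,\gamma)$ with $\gamma\in\mathbb F^{n\times1}$ and $\mu(\sigma)\in\mathbb F^{n^k\times n}$ for each $\sigma\in\Delta_k$. Put

$$\mu(\sigma(t_1,\dots,t_k))=(\mu(t_1)\otimes\cdots\otimes\mu(t_k))\,\mu(\sigma),\qquad \|A\|(t)=\mu(t)\gamma .$$

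Series of the form $\|A\|$ are *recognisable*.

Call a space $W$ of series *stable* if each of its elements is a linear combination of terms $\sigma(x_1,\dots,x_k)[w_1,\dots,w_k]$, with $k\ge0$, $\sigma\in\Delta_k$ and $w_i\in W$. The coordinates of $t\mapsto\mu(t)$ span a stable space. Conversely, expressing a basis of a finite-dimensional stable space in this way gives the matrices of an MTA. Thus a series is recognisable if and only if it lies in a finite-dimensional stable space.

It follows that the recognisable series form a vector space. This space contains the polynomials, since the subtrees of a tree span a stable space.

The *Hankel matrix* of $f$ has entries $f(c[t])$, where $t$ is a tree and $c$ is a pattern with exactly one slot. Its rank is finite if and only if $f$ is recognisable, and then equals the least dimension of an MTA for $f$ (Bozapalidis and Louscou-Bozapalidou, 1983).

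### 2.4 Homomorphisms and Pattern Automata

A *nondeleting nonerasing homomorphism* $h:T_\Sigma\to T_\Delta$ assigns to each $\sigma\in\Sigma_k$ a proper pattern $h(\sigma)$ whose variables are exactly $x_1,\dots,x_k$. It acts by $h(\sigma(s_1,\dots,s_k))=h(\sigma)[h(s_1),\dots,h(s_k)]$.

A *pattern automaton* $B=(n,\mathcal P,\mu,p)$ consists of a finite set $\mathcal P$ of proper patterns of positive arity, a matrix $\mu(P)\in\mathbb F^{n^k\times n}$ for each $P\in\mathcal P$ of arity $k$, and polynomials $p=(p_1,\dots,p_n)$. Its *state series* $z=(z_1,\dots,z_n)$ are defined by

$$z_j=p_j+\sum_{P\in\mathcal P}\ \sum_{i_1,\dots,i_k\in[n]}\mu(P)_{(i_1,\dots,i_k),j}\;P[z_{i_1},\dots,z_{i_k}].\tag{2}$$

Equivalently, the row vectors $z(t)$ satisfy

$$z(t)=p(t)+\sum_{P\in\mathcal P,\ t=P[t_1,\dots,t_k]}(z(t_1)\otimes\cdots\otimes z(t_k))\,\mu(P).\tag{3}$$

The patterns are proper, so these equations have a unique solution, and $z(t)$ can be computed bottom-up.

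**Proposition 2** *Given an MTA $A=(n,\Sigma,\mu,\gamma)$ and a homomorphism $h$, one can compute a pattern automaton with $h(\|A\|)=z\gamma$.*

**Proof** Put $z(t)=\sum_{h(s)=t}\mu(s)$, and group the trees $s$ by their root symbol. This gives Equation (3), where $p=\sum_{\sigma\in\Sigma_0}\mu(\sigma)h(\sigma)$ and the matrix of $P$ is $\sum_{h(\sigma)=P}\mu(\sigma)$. ∎

**Example 3** Let $a,b$ be nullary, $\delta$ binary and $\tau$ ternary. For every series $g$,

$$\delta(\delta(x_1,x_2),\delta(x_1,x_3))[g,a,a]=\delta(x_1,x_1)\big[\delta(x_1,a)[g]\big].$$

So two different patterns can copy trees of unbounded height and cancel exactly. Cancellation can also depend on the size of a support. For $g=a+b$ we have

$$\begin{aligned}\tau(x_1,x_2,x_3)[g,g,g]={}&\tau(x_1,x_1,x_2)[g,g]+\tau(x_1,x_2,x_1)[g,g]\\&+\tau(x_1,x_2,x_2)[g,g]-2\,\tau(x_1,x_1,x_1)[g],\end{aligned}$$

and this fails for a sum of three distinct trees. Finally, the recursive equation $z=a+\delta(x_1,x_2)[z,z]-\delta(x_1,x_1)[z]$ has the polynomial solution $z=a$.

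## 3 Primitive Patterns are Linearly Independent

Each cancellation in Example 3 involves a polynomial argument. In this section we show that, once patterns have been split into indecomposable pieces, no cancellation is possible when the arguments come from a free family.

### 3.1 Primitive Patterns

A *subpattern* of $P$ is a subtree of $P$ that contains a variable. A subpattern $Q$ is *closed* if every occurrence in $P$ of a variable of $Q$ lies inside an occurrence of $Q$. In the DAG of $P$, this says that every path from the root to a variable of $Q$ passes through $Q$.

A proper pattern $P$ of positive arity is *primitive* if its only closed subpatterns are $P$ and its variables. We always number the variables of a primitive pattern $x_1,\dots,x_k$ in order of first occurrence. For example, $\delta(x_1,x_1)$ and $\delta(\delta(x_1,x_2),\delta(x_1,x_3))$ are primitive, while $\delta(\delta(x_1,a),\delta(x_1,a))$ is not.

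**Lemma 4** *Every proper pattern $R$ of positive arity can effectively be written as $P[Q_1,\dots,Q_k]$, where $P$ is primitive and the $Q_i$ are subpatterns of $R$ with pairwise disjoint sets of variables.*

**Proof** If two closed subpatterns share a variable, then an occurrence of that variable lies inside occurrences of both. One of them is therefore a subtree of the other.

Let $Q_1,\dots,Q_k$ be the maximal closed subpatterns other than $R$. Their variable sets partition that of $R$, and their occurrences do not overlap. Replace each occurrence of $Q_i$ by $x_i$ to obtain $P$, choosing the numbering appropriately. If $Q$ were a closed subpattern of $P$ other than $P$ or a variable, then substituting the $Q_i$ into $Q$ would contradict maximality. ∎

Next we give a condition under which a tree determines the primitive pattern at its root. Fix a bound $d\ge1$ on the heights of the patterns considered. For a parse $t=P[t_1,\dots,t_k]$, put

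$$I_i=\{t|_u:\ |u|\le2d,\ u\text{ is at or below a slot of }x_i\}.$$

Given a set of trees $L$, call the parse *$L$-separated* if all $t_i$ belong to $L$ and $I_i\cap I_j\cap L=\emptyset$ whenever $i\ne j$.

**Lemma 5** *Let $P,P'$ be primitive patterns of height at most $d$, and suppose that $L$ contains no ground subtree of $P$ or $P'$. If $t=P[t_1,\dots,t_k]=P'[t'_1,\dots,t'_l]$ and both parses are $L$-separated, then $P=P'$.*

**Proof** We first claim that distinct subtrees of $P$ remain distinct after substituting $t_1,\dots,t_k$. Otherwise, descending in the two subtrees until their labels differ, we find a variable $x_a$ and a subtree $R\ne x_a$ of $P$ that is mapped to $t_a$. Since $t_a\in L$, the pattern $R$ is not ground. It thus contains a variable $x_b$, and comparing sizes gives $b\neq a$. Then $t_b$ occurs in $t_a$ at depth at most $d$, so $t_b\in I_a\cap I_b\cap L$. This contradiction proves the claim. The same claim holds for $P'$.

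Every slot of $P$ is at, above or below some slot of $P'$, since otherwise its argument would be a ground subtree of $P'$. The same holds with $P$ and $P'$ exchanged.

Suppose that a slot $v$ of $x_j$ in $P'$ lies strictly above a slot of $P$. Then $Q=P|_v$ is a subpattern that is neither $P$ nor a variable. We show that $Q$ is closed. Let $x_i$ occur in $P$ at position $vu_0$, and let $u$ be any slot of $x_i$ in $P$. Choose a slot $v'$ of $P'$ comparable with $u$, and let $x_{j'}$ be its variable. Write $I'_1,\dots,I'_l$ for the sets belonging to the second parse. There are two cases.

- Suppose that $v'=uu'$. Then $t'_{j'}=t|_{vu_0u'}$ is a proper subtree of $t'_j$, so $j'\ne j$. As $|vu_0u'|\le2d$, we get $t'_{j'}\in I'_j\cap I'_{j'}\cap L$, which is impossible.
- Suppose that $v'$ is strictly above $u$. Then $t_i\in I'_j\cap I'_{j'}\cap L$, so $j'=j$. Hence $t|_{v'}=t|_v$, and the claim gives $P|_{v'}=Q$. So $u$ lies inside an occurrence of $Q$.

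Thus $Q$ is closed, contradicting primitivity. By symmetry, $P$ and $P'$ have the same slots. By the claim, in either pattern two slots carry the same variable exactly when they carry the same subtree of $t$. Hence $P=P'$. ∎

### 3.2 Trees with a Unique Parse

The next proposition is the main step of the paper. It will be important in Section 4 that $K$ does not depend on $H$.

**Proposition 6** *Let $\mathcal P$ be a finite set of primitive patterns of height at most $d$, and let $n\ge1$. One can compute a number $K$ with the following property. Let $z:T_\Delta\to\mathbb F^n$ and $H\ge2d$ satisfy:*

*(a) the vectors $z(s)$ with $\mathrm{height}(s)\ge H$ span $\mathbb F^n$;*

*(b) the vectors $z(s)$ with $\mathrm{height}(s)\le H-2d$ span $\mathbb F^n$, even after any set of at most $K$ trees is removed.*

*For each $P\in\mathcal P$ of arity $k$, let $G_P$ be a $k$-linear form on $\mathbb F^n$, and suppose that not all $G_P$ are zero. Call a parse $t=P[t_1,\dots,t_k]$ **live** if $P\in\mathcal P$ and $G_P(z(t_1),\dots,z(t_k))\neq0$. Then some tree of height greater than $H$ has exactly one live parse.*

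**Proof** We choose a tree that has few tall subtrees near its root and, subject to that, many distinct subtrees near its root. We then show that all its live parses are separated.

*Step 1: tall subtrees.* Call a tree *tall* if its height exceeds $H-d$, and *short* if its height is at most $H-2d$. Let $\beta(t)$ be the number of positions $u$ with $|u|\le d$ and $t|_u$ tall. By (a), some tree of height greater than $H$ has a live parse. Let $\mathcal T$ be the set of such trees for which $\beta$ is least.

Consider a live parse of a tree $t\in\mathcal T$. A longest path of $t$ passes through a slot. The corresponding argument is tall, and we call it the *main* argument.

Suppose that we replace another argument $t_j$ by a short tree, in such a way that the parse stays live. The height remains greater than $H$. No new tall position appears, since a path through a slot of $x_j$ now has length at most $H-d$. If $t_j$ was tall, then $\beta$ strictly decreases. By minimality we conclude:

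(∗) Only the main argument is tall. Replacing any other argument by a short tree, keeping the parse live, gives a tree in $\mathcal T$.

The *profile* of a tree $s$ is the set of pairs $(u,j)$ with $|u|\le d$, $0\le j\le2d$ and $\mathrm{height}(s|_u)>H-j$. Let $c$ be a pattern of arity one whose slots have depth at most $d$. Then $c$ and the profile of $s$ determine both $\beta(c[s])$ and whether $c[s]$ has height greater than $H$.

*Step 2: basis trees.* Let $N$ bound the number of words of length at most $3d$ that can be positions of a tree over $\Delta$. We define finite sets of trees $S_0\subseteq S_1\subseteq\cdots$. Let $S_0$ consist of the ground subtrees of the patterns in $\mathcal P$. Given $S_r$, put

$$S_r^+=\bigcup_{s\in S_r}\mathrm{Sub}_{2d}(s),\qquad \psi_{r,e}(s)=|\mathrm{Sub}_e(s)\setminus S_r|.$$

The *$r$-type* of a tree $s$ consists of its profile and the numbers $\psi_{r,e}(s)$ for $0\le e\le2d$. There are at most $C=(2^N(N+1))^{2d+1}$ types.

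For each $r$-type, consider the trees of that type outside $S_r^+$. From these, pick $N+1$ disjoint *batches* in succession. The vectors $z(s)$ of each batch are chosen to be a basis for the span of the vectors of the trees not picked earlier. Let $S_{r+1}$ be the union of $S_r^+$ and the sets $\mathrm{Sub}_{2d}(s)$ for all picked trees $s$. Then

$$|S_{r+1}|\le N\big(|S_r|+C(N+1)n\big).$$

Let $K$ be the resulting bound on $|S_{N+1}|$. It depends only on $\Delta$, $\mathcal P$, $d$ and $n$.

The integers $m_r=\max_{t\in\mathcal T}\psi_{r,2d}(t)$ are nonincreasing and lie between $0$ and $N$. Hence $m_r=m_{r+1}$ for some $r\le N$. Fix this $r$, and fix $t\in\mathcal T$ with $\psi_{r+1,2d}(t)=m_{r+1}$. Then

$$\psi_{r,2d}(t)=m_r\qquad\text{and}\qquad \mathrm{Sub}_{2d}(t)\cap S_{r+1}\subseteq S_r.\tag{4}$$

*Step 3: exchanging an argument.* Consider a live parse $t=P[t_1,\dots,t_k]$ and an index $i$. Let $c$ be obtained from $P$ by substituting $t_j$ for $x_j$, for all $j\ne i$. Let $O$ be the set of ground subtrees of $c$ rooted at depth at most $2d$, and let $U$ be the set of subpatterns of $c$ other than $x_i$. Let $e$ be $2d$ minus the least depth of a slot of $x_i$. Then $I_i=\mathrm{Sub}_e(t_i)$, and for every tree $s$,

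$$\mathrm{Sub}_{2d}(c[s])=O\ \cup\ \{c'[s]:c'\in U\}\ \cup\ \mathrm{Sub}_e(s).\tag{5}$$

We claim that every tree $s_0\notin S_{r+1}$ that keeps the parse live in place of $t_i$, and has $c[s_0]\in\mathcal T$, satisfies

$$\psi_{r,e}(s_0)\le|I_i\setminus(O\cup S_r)|.\tag{6}$$

Such a tree $s_0$ lies outside $S_r^+$ and was not picked. So $z(s_0)$ is in the span of each batch of its $r$-type. By linearity in the $i$th argument, each of these $N+1$ batches contains a tree that keeps the parse live. Choose such a tree $s$ outside $\mathrm{Sub}_{3d}(t)$. It has the same profile as $s_0$, so $c[s]\in\mathcal T$.

We count the trees outside $S_r$ on the right of Equation (5).

- The set $O\cap\mathrm{Sub}_e(s)$ lies in $\mathrm{Sub}_{2d}(t)\cap S_{r+1}$, and hence in $S_r$.
- Each tree $c'[s]$ contains $s$ as a proper subtree at depth at most $d$. So it is not in $\mathrm{Sub}_e(s)$. It is not in $S_r$, because $s\notin S_r^+$. It is not in $O$, because $s\notin\mathrm{Sub}_{3d}(t)$.
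- The trees $c'[s]$ are pairwise distinct. Otherwise a slot of one pattern in $U$ would be aligned with a ground subtree, equal to $s$, of another. This would put $s$ in $\mathrm{Sub}_{2d}(t)$.

Therefore

$$\psi_{r,2d}(c[s])=|O\setminus S_r|+|U|+\psi_{r,e}(s_0).$$

On the other hand, Equation (5) applied to $t_i$ gives

$$\psi_{r,2d}(t)\le|O\setminus S_r|+|U|+|I_i\setminus(O\cup S_r)|.$$

Since $\psi_{r,2d}(c[s])\le m_r=\psi_{r,2d}(t)$, Inequality (6) follows.

*Step 4: separation.* Suppose first that $t_i\notin S_r$. By (4) we have $t_i\notin S_{r+1}$, so we may take $s_0=t_i$. The left side of (6) is then $|I_i\setminus S_r|$, and hence $I_i\cap O\subseteq S_r$.

Suppose instead that $t_i\in S_r$. Then $I_i\subseteq S_r^+\cap\mathrm{Sub}_{2d}(t)\subseteq S_r$, so the right side of (6) is zero. If $t_i$ were not the main argument, then (b) and (∗) would provide a short tree $s_0\notin S_{r+1}$ to which (6) applies. This is impossible, since $\psi_{r,e}(s_0)\ge1$. So $t_i$ is the main argument.

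For $j\neq i$ we have $I_j\subseteq O$. Thus $I_i\cap I_j\subseteq S_r$ in both cases.

Let $L$ be the set of trees that are tall or lie outside $S_r$. We have shown that every argument lies in $L$. For $i\ne j$, the set $I_i\cap I_j$ lies in $S_r$, and by (∗) it contains no tall tree. So every live parse of $t$ is $L$-separated. The ground subtrees of patterns in $\mathcal P$ lie in $S_0$ and have height at most $d\le H-d$, so none of them belongs to $L$. By Lemma 5, the tree $t$ has exactly one live parse. ∎

**Theorem 7** *If $z_1,\dots,z_n$ are free, then so is the family of all series $P[z_{i_1},\dots,z_{i_k}]$, where $P$ is primitive of arity $k$ and $i_1,\dots,i_k\in[n]$.*

**Proof** The coefficients of a nontrivial linear combination $f$ of these series define forms $G_P$, not all zero, for finitely many $P$. The value $f(t)$ is the sum of $G_P(z(t_1),\dots,z(t_k))$ over the parses of $t$.

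By freeness, the vectors $z(s)$ span $\mathbb F^n$ after any finite set of trees is removed. So (a) holds for every $H$. There are also $K+1$ disjoint finite spanning sets of trees, so (b) holds for all large $H$. Proposition 6 shows that the support of $f$ contains trees of arbitrarily large height. ∎

## 4 The Normalisation Algorithm

A pattern automaton $B$ is *normal* if its patterns are primitive and its state series are free. Let $\langle B\rangle$ be the space spanned by its state series and the polynomials. When $B$ is normal, each element of $\langle B\rangle$ has a unique expression $z\gamma+q$, with $\gamma\in\mathbb F^{n\times1}$ and $q$ a polynomial. We call $(\gamma,q)$ its *coordinates*.

In this section $\mathbb F$ is computable. We show how to express the state series of any pattern automaton in coordinates over a normal one.

### 4.1 The Algorithm

Let $B=(n,\mathcal P,\mu,p)$ have primitive patterns of height at most $d$, and let $K$ be given by Proposition 6. Let $M_B$ be the matrix with $n$ columns obtained by stacking the matrices $\mu(P)$.

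If $M_B$ has rank $n$, a *certificate* for $B$ consists of:

- an integer $H\ge2d$ that bounds the heights of the trees in the supports of $p_1,\dots,p_n$;
- one finite set of trees of height at least $H$, whose vectors $z(s)$ span $\mathbb F^n$;
- $K+1$ pairwise disjoint sets of trees of height at most $H-2d$, each of whose vectors span $\mathbb F^n$.

If the rank is less than $n$, there is no certificate. For $n=0$ we allow an empty certificate. Certificates can be checked using Equation (3).

> **Algorithm NORMALISE**
>
> **Input:** a pattern automaton $D$ with state series $f_1,\dots,f_m$.
>
> Enumerate all pattern automata $B$ with primitive patterns, together with a certificate for $B$ and coordinates of series $g_1,\dots,g_m\in\langle B\rangle$. For each choice:
>
> 1. Substitute $g_1,\dots,g_m$ for the states in the equations (2) of $D$.
> 2. Using Lemma 10, extend $B$ until every term of these equations has coordinates.
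> 3. If the two sides of each equation have the same coordinates, **output** $B$ and $g_1,\dots,g_m$, and halt.

### 4.2 Correctness Proof

We need three lemmas. The first says that the object sought by the algorithm exists.

**Lemma 8** *For every pattern automaton with state series $f_1,\dots,f_m$, there is a normal automaton $B$ with $f_1,\dots,f_m\in\langle B\rangle$.*

**Proof** Choose a complement $\mathcal G$ of the polynomials in the vector space of all series. Let $\pi$ be the corresponding projection onto $\mathcal G$, so that $\pi f\equiv f$.

Call a finite set $Z\subseteq\mathcal G$ *$k$-complete* if each of its elements is a linear combination of trees and of terms of the following two kinds, with all arguments in $Z$:

1. terms $P[\cdots]$ with $P$ primitive;
2. terms $R[\cdots]$ with $R$ proper and of arity between $1$ and $k$.

By Equation (2) and the expansion rule, $\{\pi f_1,\dots,\pi f_m\}$ is $k$-complete for some $k$. We show that a $k$-complete set $Z$ with $k\ge1$ is contained in a $(k-1)$-complete set.

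Fix expressions for the elements of $Z$. Let $Y$ be the finite set of all series $Q[\mathbf z]$, where $R[\mathbf z]$ is a term of the second kind in these expressions and $Q$ is a subpattern of $R$. Put $Z'=Z\cup\pi(Y)$.

Consider $y=Q[\mathbf z]\in Y$. If $Q$ is a variable, then $y=\pi y\in Z$. Otherwise Lemma 4 and Equation (1) give $y=P[y_1,\dots,y_j]$, with $P$ primitive, $j\le k$ and all $y_i\in Y$. By the expansion rule, $y$ is the sum of $P[\pi y_1,\dots,\pi y_j]$, a polynomial, and a combination of proper terms of arity at most $k-1$ with arguments in $Z'$.

This rewrites every term of the second kind in the required form. Since $\pi y\equiv y$, it also does so for the new elements of $Z'$. Hence $Z'$ is $(k-1)$-complete.

Repeating the step gives a $0$-complete set containing all $\pi f_i$. A basis of its span is free, because it lies in $\mathcal G$. By multilinearity, this basis satisfies equations of the form (2) with primitive patterns. ∎

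The second lemma shows that freeness, although a condition on infinitely many trees, has a finite witness.

**Lemma 9** *A pattern automaton $B$ with primitive patterns is normal if and only if it has a certificate.*

**Proof** Assume $n\ge1$. Let $B$ be normal. If $M_B\gamma=0$, then $z\gamma=p\gamma$ is a polynomial, so $\gamma=0$. Thus $M_B$ has rank $n$. The required sets of trees exist for large $H$, as in the proof of Theorem 7.

Conversely, a certificate gives conditions (a) and (b) of Proposition 6 for $H$. Take any $\gamma\ne0$, and let

$$G_P(v_1,\dots,v_k)=(v_1\otimes\cdots\otimes v_k)\,\mu(P)\gamma.$$

These forms are not all zero, since $M_B$ has rank $n$. So some tree $t$ of height at least $H+1$ has exactly one live parse. As $p(t)=0$, Equation (3) gives $z(t)\gamma\neq0$.

Since $\gamma$ was arbitrary, (a) holds for $H+1$. Condition (b) also holds for $H+1$, with the same $K$. By induction (a) holds for all larger heights, so the state series are free. ∎

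The third lemma carries out Step 2. It parses a pattern bottom-up, and adds a state only when the series it meets is not already spanned.

**Lemma 10** *Given a normal automaton $B$, a pattern $R$ of arity $k$, and coordinates of $g_1,\dots,g_k\in\langle B\rangle$, one can add states to $B$ to obtain a normal automaton $B'$, and compute coordinates of $R[g_1,\dots,g_k]$ in $\langle B'\rangle$.*

**Proof** First consider $y=P[z_{i_1},\dots,z_{i_j}]$, where $P$ is primitive and the arguments are states. We may assume that $P\in\mathcal P$, adding it with a zero matrix if necessary. By Equation (2) and Theorem 7, we have $y\equiv z\gamma$ if and only if $M_B\gamma$ is the unit vector indexed by $(P,i_1,\dots,i_j)$.

If this linear system has a solution, then $y=z\gamma-p\gamma$. Otherwise $y\notin\langle B\rangle$, and we add a state with the equation $y=P[z_{i_1},\dots,z_{i_j}]$. The resulting automaton is normal.

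For general $R$, we use lexicographic induction on its arity and its size. Ground patterns and variables are immediate. Otherwise write $R=P[Q_1,\dots,Q_j]$ as in Lemma 4. Each $Q_i$ has arity at most $k$ and is smaller than $R$. By induction we can extend $B$ so that all $Q_i[\mathbf g]$ have coordinates.

Now expand the right side of Equation (1) into terms whose arguments are states or trees. Terms with only states as arguments were treated above. In every other term, absorbing the trees gives a pattern of arity less than $j\le k$, to which the induction hypothesis applies. ∎

**Theorem 11** *Algorithm NORMALISE halts, and outputs a normal automaton together with coordinates of $f_1,\dots,f_m$.*

**Proof** By Lemma 9, every enumerated automaton is normal. So each iteration terminates, by Lemma 10. Coordinates are unique, so the test in Step 3 succeeds exactly when $g_1,\dots,g_m$ satisfy the equations of $D$. These equations have a unique solution, so success means that $g_i=f_i$ for all $i$. By Lemmas 8 and 9, a successful choice is eventually enumerated. ∎

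## 5 Deciding Recognisability and Equivalence

In this section we show that recognisability can be read off a normal automaton. Call a pattern of positive arity *flat* if it has the form $\sigma(u_1,\dots,u_l)$, where each $u_i$ is a variable or a ground tree and no variable is repeated. Flat patterns are primitive.

Let $B$ be normal and let $f=z\gamma+q$. Let $V$ be the smallest subspace of $\mathbb F^{n\times1}$ that contains $\gamma$ and satisfies

$$\mu(P)V\subseteq V^{\otimes k}\quad\text{for every }P\in\mathcal P\text{ of arity }k.\tag{7}$$

A tensor lies in $V^{\otimes k}$ exactly when all vectors obtained from it by fixing all indices but one lie in $V$. We can therefore compute $V$ by starting from $\gamma$ and adding such vectors until the dimension stops growing.

**Theorem 12** *The series $f$ is recognisable if and only if $\mu(P)V=0$ for every $P\in\mathcal P$ that is not flat. In that case an MTA for $f$ can be computed.*

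**Proof** Suppose that the condition holds. Let $W$ be spanned by the series $zv$ for $v\in V$, the ground subtrees of the patterns in $\mathcal P$, and all subtrees of trees in the supports of $q,p_1,\dots,p_n$. By Equations (2) and (7), the space $W$ is stable. It is finite-dimensional and contains $f$, and these equations give the transition matrices explicitly.

Conversely, suppose that $f$ is recognisable. Let $V_0$ be the space of all $v$ such that $zv$ is recognisable. Then $\gamma\in V_0$. Choose a complement $\mathcal G$ of the polynomials that contains $z_1,\dots,z_n$, and let $\pi$ be the projection onto it. Let $\mathcal R$ be the space of recognisable series in $\mathcal G$.

Take $v\in V_0$. The series $zv$ is a linear combination of terms $\sigma(x_1,\dots,x_l)[w_1,\dots,w_l]$ with all $w_i$ recognisable. We have $w_i\equiv\pi w_i\in\mathcal R$. By the expansion rule, $zv$ is therefore, up to a polynomial, a combination of flat terms with arguments in $\mathcal R$.

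Equation (2) gives a second expression for $zv$, in which $P$ has coefficient tensor $\mu(P)v$. Apply Theorem 7 to a basis of a finite-dimensional subspace of $\mathcal G$ that contains the arguments of both expressions. It shows that, for each primitive $P$, the two coefficient tensors agree in $\mathcal G^{\otimes k}$.

Hence $\mu(P)v=0$ if $P$ is not flat. If $P$ is flat, the common tensor lies in

$$\mathrm{span}(z_1,\dots,z_n)^{\otimes k}\cap\mathcal R^{\otimes k}=(zV_0)^{\otimes k},$$

so $\mu(P)v\in V_0^{\otimes k}$. Thus $V_0$ satisfies (7). It follows that $V\subseteq V_0$, and the condition holds. ∎

**Proof of Theorem 1** By Proposition 2 and Theorem 11, we can compute a normal automaton and coordinates $(\gamma,q)$ of $h(\|A\|)$. Part 1 follows from Theorem 12. The support is finite if and only if $\gamma=0$, which gives Part 3. For Part 2, normalise the disjoint union of the two pattern automata and compare the coordinates of the two images. ∎

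**Corollary 13** *The weighted HOM problem over $\mathbb Z$ is decidable.*

**Proof** It suffices to know that an integer-valued series recognisable over $\mathbb Q$ is recognisable over $\mathbb Z$. We recall the standard argument for this Fatou property.

Take an MTA of least dimension $n$ over $\mathbb Q$. Since the Hankel matrix has rank $n$, some $n$ of its columns define independent linear forms that are integral on all vectors $\mu(t)$. The additive group generated by these vectors thus embeds in $\mathbb Z^n$, and so has a finite basis. The transitions preserve this group by multilinearity, and the final vector takes integer values on it. In that basis, all weights are integers. ∎

## 6 Lower Bounds

We record two limits on the efficiency of any algorithm for the problem. The first contrasts with the polynomial-time result for nonnegative integer weights. Here ACIT is the problem of deciding whether an arithmetic circuit computes the zero polynomial.

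**Proposition 14** *There is a fixed homomorphism $h$ such that, over $\mathbb Q$:*

1. *deciding whether $h(\|A\|)$ is recognisable is ACIT-hard under logspace reductions;*
2. *the least dimension of an MTA for $h(\|A\|)$ can be finite and doubly exponential in the dimension of $A$.*

**Proof** Take symbols $\sigma_0,\sigma_1,\sigma_2$ of arities $0,1,2$, and unary symbols $\alpha,\omega$. Let $h(\omega)=\delta(x_1,x_1)$, and let $h$ fix the other symbols. If $g$ is supported on trees without $\omega$, then $h$ maps $\omega(x_1)[g]$ to $\delta(x_1,x_1)[g]$.

In the Hankel matrix of the latter series, the rows $t$ and columns $\delta(x_1,t)$, for $t$ in the support of $g$, form a diagonal submatrix with nonzero diagonal. So the image is recognisable exactly when $g$ is a polynomial, and its dimension is then at least the size of the support of $g$.

Marusic and Worrell (2015) reduce ACIT in logarithmic space to equivalence of two MTAs $A_1,A_2$ over $\{\sigma_0,\sigma_1,\sigma_2\}$. For trees $t$ over this alphabet and $j\ge1$, put $g(\alpha^j(t))=\|A_1\|(t)-\|A_2\|(t)$, and let $g$ vanish elsewhere. An MTA for $\omega(x_1)[g]$ is obtained by adding two states to the disjoint union of $A_1$ and $A_2$. The series $g$ is a polynomial exactly when $A_1$ and $A_2$ are equivalent. This proves Part 1.

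For Part 2, let $g$ be the sum of all trees over $\{\sigma_0,\sigma_2\}$ of height at most $n$, where $n\ge1$. It is recognised with $n+1$ states, and its support has at least $2^{2^{n-1}}$ elements. ∎

## 7 Future Work

Algorithm NORMALISE searches for a normal form, and our proof gives no useful bound on its running time. The exact complexity of the three problems in Theorem 1 remains open. In particular, we do not know whether they reduce to ACIT for each fixed homomorphism. The normal form lists polynomials explicitly, and these can have doubly exponential support, so an efficient algorithm would have to keep them compressed.

A related question is whether two different homomorphic images always differ on a tree with a DAG representation of polynomial size. This holds for recognisable series (Seidl, 1990; Marusic and Worrell, 2015). Extending it would be a first step towards efficient exact learning of tree series with copying.
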